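# Learning from Implicit Bias in Dynamic Selection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Work on online selection treats a biased evaluator as a loss to be contained, and takes the success rate of an unbiased evaluator as its target. We show that this target can be exceeded. We study the \(k\)-choice secretary problem with two groups of equal true quality, where only relative ranks are observed and an unknown order-preserving bias demotes one group. We treat three classes of regular bias, which include the standard Pareto, Gaussian and uniform score models, and characterize the optimal success rate as the pool grows. For every \(\varepsilon>0\), one algorithm comes within \(\varepsilon\) of this limit for each regular bias, without knowing its form, its size or whether it exists. With one selection, a slight proportional bias lowers the optimum below \(1/e\), but a large one raises it above \(1/e\). For Gaussian scores, every fixed positive penalty gives a limit of at least \((1+p/20)/e\), where \(p\) is the share of the demoted group. If the bias instead multiplies that group's ranks by a sufficiently large unknown integer, the unbiased optimum can be beaten for any given \(k\).

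The reason is that the favored group acts as a ruler. Counting the favored candidates placed above a demoted one measures that candidate's quality, which unbiased ranks cannot do. Some regularity is necessary: for every algorithm there is an irregular bias that, along a sequence of pool sizes, gives the full benefit to those who know it and none to the algorithm.

## 1 Introduction

### 1.1 Motivation

Kleinberg and Raghavan [2] showed that a diversity rule can improve the true quality of a selection made by a biased evaluator. Celis, Mehrotra and Vishnoi [3] extended this to rankings. Li [1] carried the question to the secretary problem and asked how to select when neither the form nor the existence of the bias is known. Li analyzes threshold rules tuned to a prior belief, and proposes inferring the bias from the arrivals as a direction for research.

Later work on online selection protects itself by distrusting comparisons. Correa, Cristi, Dütting and Norouzi-Fard [4] find the optimal single choice when groups are incomparable (see also [5]). Salem and Gupta [6] keep only the comparisons that are certain. Benomar, Chzhen, Schreuder and Perchet [7] allow a budget of reliable comparisons between groups. In these models the algorithm has at most the comparisons of an unbiased evaluator, so the unbiased optimum is an upper limit.

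We use the biased comparisons instead. Throughout, quality is independent of group, the group shares are known, and the bias preserves the order within each group. All results concern a fixed bias as the pool grows.

1. **A regular bias need not be known.** For every \(k\) and \(\varepsilon\), one algorithm is within \(\varepsilon\) of the best algorithm that is told the bias, for every bias that is regular in the sense of Section 2.1 (Theorem 6.1). This fails without regularity (Theorem 6.5).
2. **The cost of bias changes sign.** For \(k=1\) and any group shares, slight proportional bias hurts, while large proportional bias and regularly varying diverging bias help (Theorem 6.2).
3. **The gain can be large.** Take \(k=1\) and \(g\) equal groups with Gaussian scores and distinct unknown penalties. The success rate is at least \(0.58-1/g\) (Corollary 6.3). The optimum for incomparable groups is \(g^{-g/(g-1)}<1/g\) [4].
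4. **Multiplying ranks helps for every \(k\).** Li's example of a bias that multiplies minority ranks by \(j\) is better than no bias once \(j\) is large enough in terms of \(k\) and the shares (Theorem 6.4).

### 1.2 Implicit Bias

Suppose an unbiased evaluator reports that a candidate is the best so far. The report does not say whether the candidate is exceptional or the field has been weak.

Now suppose the evaluator multiplies the rank of every minority candidate by 1,000. A minority candidate of true rank 1 lands near position 1,000, and one of true rank 2 lands near position 2,000. A modest sample of majority candidates tells these positions apart. Bias destroys the direct comparison between the groups, but it also magnifies the top of one of them. We determine the net effect.

The idea that a handicap can make ordinal data more informative is due to Meyer [8], who studies repeated noisy contests between two workers (see also [9]). There the decision maker chooses the bias. Here she neither chooses it nor knows it.

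### 1.3 The Secretary Problem

Gilbert and Mosteller [10] solved the problem of catching the best candidate with \(k\) selections and unbiased relative ranks (see also [11]). In the limit there are thresholds \(0<t_k<\dots<t_1=1/e\). With \(i\) selections left, the optimal rule accepts a best-so-far candidate once a fraction \(t_i\) of the pool has passed. We write \(G_k\) for its success rate, so \(G_1=1/e\). If numerical scores from a known distribution are visible, the rate for one selection rises to \(0.5801\ldots\) [10].

Petruccelli [12] and Samuels [13] study numerical scores from a partly unknown distribution. An unknown normal distribution still allows \(0.58\), while an unknown uniform distribution allows only \(1/e\). Our Gaussian and uniform cases echo this contrast, although our algorithms never see a score. Nonuniform arrival orders can also beat \(1/e\) [14], but our order is uniform.

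## 2 Theoretical Framework

### 2.1 The Model

Fix \(k\ge1\) and \(p\in(0,1)\), and put \(\bar p=1-p\). A candidate is a point \((t,x)\in[0,1]\times[0,n]\). Here \(t\) is the arrival time and \(x\) is the *true position*, that is, \(n\) times the candidate's quantile. Smaller positions are better.

**Group Labels.** The minority and majority candidates form independent Poisson processes of intensities \(p\) and \(\bar p\). "Minority" names the demoted group, and we do not need \(p<1/2\).

**Utility Function.** An algorithm succeeds if it selects the candidate with the smallest true position.

**The Class of Algorithms.** At each arrival, an algorithm sees the time, the group and the candidate's perceived rank among those seen so far. It decides at once and selects at most \(k\) candidates. It knows \(n,p,k\), and may be randomized and fully adaptive.

**The Form of the Bias.** A *bias* is a nondecreasing function \(f:[0,1]\to[0,1]\) with \(f(u)\ge u\). A majority candidate is perceived at \(x\), and a minority candidate at
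\[
f_n(x)=nf(x/n).
\]
Ties are broken by true position. A bias is *regular* if it is of one of the following kinds, with limits taken as \(u\downarrow0\).

- *Proportional:* \(f(u)/u\to\beta\in[1,\infty)\).
- *Diverging:* \(f(u)/u\to\infty\), and \(f\) is regularly varying with some index \(\rho>0\). That is, \(f(\lambda u)/f(u)\to\lambda^\rho\) for all \(\lambda>0\).
- *Ceiling:* \(f(0)>0\), and \(f\) is twice continuously differentiable near \(0\) with \(f'(0)>0\).

Pareto scores with a multiplicative penalty [2] give \(f(u)=\min(\beta u,1)\), which is proportional. Uniform scores multiplied by \(b\in(0,1)\) [3] give the ceiling \(f(u)=1-b+bu\).

Standard Gaussian scores with a penalty \(\delta>0\) give \(f(u)=\bar\Phi(s-\delta)\), where \(\bar\Phi\) is the normal tail and \(u=\bar\Phi(s)\). By Mills' ratio, \(f(u)/u\sim e^{\delta s-\delta^2/2}\). Replacing \(u\) by \(\lambda u\) changes \(s\) by \(o(1)\), so this bias is diverging with \(\rho=1\).

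**The Existence of the Bias.** The absence of bias, \(f(u)=u\), is proportional with \(\beta=1\). Our guarantees hold for each regular \(f\), so no prior is needed.

### 2.2 Notation

Let \(W_n(A,f)\) be the success probability of algorithm \(A\), and let \(\mathrm{OPT}_n(f)=\sup_AW_n(A,f)\). This is the value to a decision maker who knows \(f\). An "optimal policy" means one arbitrarily close to the supremum.

A *contender* of a group is better than all earlier members of that group. Given \(\varepsilon\in(0,1/10)\), the *pilot* consists of the arrivals before time \(\varepsilon\). Rejecting the pilot costs at most \(\varepsilon\).

The Poisson pool is a convenience. By discarding final arrivals, a pool of exactly \(n\) candidates simulates a Poisson pool of mean \(n-n^{2/3}\), and is simulated by one of mean \(n+n^{2/3}\). Each simulation loses \(o(1)\), so the limits below also hold for fixed pool sizes.

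## 3 Reference Solutions

### 3.1 Three Reference Problems

We compare the biased problem with three others. Each has the same objective and \(k\) selections.

- In the *separated problem*, the observer sees only ranks within each group. Call its value \(S_n\). Clearly \(\mathrm{OPT}_n(f)\ge S_n\) for every bias.
- In the *measured problem*, she sees ranks within the majority and the exact position of each minority candidate. Call its value \(M_n\).
- In the *proportional problem*, \(N\) independent candidates arrive. Each is minority with probability \(\pi=p/(p+\beta\bar p)\), and independently has a perceived position uniform on \([0,1]\). The true position is the perceived one, divided by \(\beta\) for the minority. She sees labels and perceived relative ranks. Call its value \(P_N(\beta)\).

**Lemma 3.1.** *The limits \(V_{\rm sep}=\lim S_n\) and \(V(\infty)=\lim M_n\) exist.*

**Proof.** Let \(n'>n\). An observer with pool size \(n\) can invent the candidates with positions in \((n,n']\) and run a policy for \(n'\). The best candidate is real unless her pool is empty. So \(M_{n'}\le M_n+e^{-n}\), which gives \(\limsup M_n\le\liminf M_n\). The same argument applies to \(S_n\). ∎

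### 3.2 Group-Blind Algorithms

**Proposition 3.2.** *Under a diverging or ceiling bias, the optimal success rate of algorithms that ignore labels tends to \(\bar pG_k\).*

**Proof.** Given the number of candidates, the set of overall perceived ranks that such an algorithm selects is independent of all labels and positions. If the best candidate is majority, he has perceived rank 1. This case contributes at most \(\bar pG_k+o(1)\), and the Gilbert–Mosteller rule attains that.

Suppose he is minority, at position \(x\). Condition also on the minority positions and on the size of the majority. His perceived rank minus one is binomial with success probability \((f_n(x)-x)/(n-x)\), and its variance tends to infinity in probability. Its largest atom therefore tends to zero. So does the chance that \(k\) independently chosen ranks include his. ∎

## 4 Cost of Implicit Bias

We bound the value of knowing \(f\) for each kind of bias. In each proof, the observer in a reference problem manufactures a biased instance and runs its optimal policy.

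### 4.1 An Upper Bound for Strong Bias

**Lemma 4.1.** *If \(\liminf_{u\downarrow0}f(u)/u\ge B\), then for every \(C>0\),*
\[
\limsup_n\mathrm{OPT}_n(f)\le M_C+e^{-C}+2C/B.
\]
*In particular, \(f(u)/u\to\infty\) implies \(\limsup_n\mathrm{OPT}_n(f)\le V(\infty)\).*

**Proof.** An observer in the measured problem of size \(C\) invents the candidates in \((C,n]\). She can compute every perceived comparison except those between minority candidates and real majority candidates. She decides all of these for the majority.

This is correct unless some minority candidate has \(f_n(x)\le C\). For large \(n\) that requires \(x\le2C/B\), which has probability at most \(2C/B\). The best candidate is real except with probability \(e^{-C}\). For the last claim, let \(B\to\infty\) and then \(C\to\infty\). ∎

### 4.2 An Upper Bound for Proportional Bias

**Lemma 4.2.** *Let \(f\) be proportional with limit \(\beta\). Let \(\zeta\) be a candidate whose true position stays in a compact subset of \((0,\infty)\). Draw \(N\) independent candidates from the normalized intensity of those perceived above \(\zeta\). As \(n\to\infty\), the joint law of their labels, their perceived order and the index of the truly best converges to that of the proportional problem, uniformly in \(\zeta\).*

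**Proof.** The candidates above \(\zeta\) are the majority with \(x<a\) and the minority with \(x<b\), for some \(a,b\). Since \(f_n(x)/x\to\beta\) uniformly on bounded sets, \(a/b\to\beta\). Each draw is minority with probability \(pb/(pb+\bar pa)\to\pi\), and is uniform on its group's interval. After division by \(a\), the true and perceived positions converge jointly to those of the proportional problem, in which ties have probability zero. ∎

**Lemma 4.3.** *If \(f\) is proportional with limit \(\beta\), then for every \(N\),*
\[
\limsup_n\mathrm{OPT}_n(f)\le P_N(\beta)+\pi^N+(1-\pi)^N.
\]

**Proof.** Let \(\zeta\) have overall perceived rank \(N+1\). Its position is tight in \((0,\infty)\). Reveal \(\zeta\) and everyone below it in advance. Conditionally, the top \(N\) are independent draws as in Lemma 4.2, with independent uniform arrival times. So the best of them is selected with probability at most \(P_N(\beta)+o(1)\). They include the overall best whenever they include both groups. ∎

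### 4.3 An Upper Bound for Ceilings

**Lemma 4.4.** *If \(f\) is a ceiling bias, then \(\mathrm{OPT}_n(f)\to V_{\rm sep}\).*

Thus a ceiling is as harmful as any bias can be, even when it is known exactly. The proof is in Appendix A.

## 5 Group-Aware Policies

### 5.1 The Ruler Mechanism

Define the *height* \(H(x)\) as the number of pilot majority candidates perceived above a minority candidate at position \(x\). From time \(\varepsilon\) on, the height of every minority arrival is observable.

Let \(Z_i\) be the true position of the \(i\)-th best minority candidate in the pilot. For an integer \(m\), put
\[
\hat x=\frac{m}{\varepsilon p}\left(\frac{H(x)}{H(Z_m)}\right)^{\gamma},
\qquad
\gamma=\frac{\ln2}{\ln\big(H(Z_{2m})/H(Z_m)\big)}.
\]
Set \(\hat x\equiv0\) if this is undefined. The estimate is nondecreasing in \(x\) and does not use \(f\). It applies the tail extrapolation of extreme value statistics [15] to heights instead of scores.

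**Lemma 5.1.** *For all \(\varepsilon,C,\eta,\delta>0\) there are \(m\) and \(B\) with the following property. If \(f\) is diverging, or proportional with \(\beta\ge B\), then for all large \(n\),*
\[
\Pr\big(|\hat x-x|\le\eta\ \text{ for all }x\in[0,C+1]\big)\ge1-\delta.
\]

**Proof.** By monotonicity, it suffices to have error below \(\eta/2\) at the positive points of a finite grid of mesh \(\eta/2\). Realize all pool sizes on one Poisson process. Then \(H(x)=\Pi(f_n(x))\), where \(\Pi\) is a Poisson counting process of rate \(\varepsilon\bar p\) independent of the \(Z_i\).

If \(f\) is diverging, then \(f_n(x)\to\infty\), and the strong law gives \(H(x)/H(y)\to(x/y)^\rho\). The index \(\rho\) cancels, so
\[
\hat x\to x^*=\frac m{\varepsilon p}\left(\frac{x}{Z_m}\right)^{\gamma^*},
\qquad \gamma^*=\frac{\ln2}{\ln(Z_{2m}/Z_m)}.
\]
This limit does not depend on \(f\). Since \(\varepsilon pZ_i\) is a sum of \(i\) standard exponentials, both \(\varepsilon pZ_m/m\) and \(\gamma^*\) are \(1+O_P(m^{-1/2})\). Hence
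\[
\ln\frac{x^*}{x}=\ln\frac m{\varepsilon pZ_m}+(\gamma^*-1)\ln\frac x{Z_m}
=O_P\!\left(\frac{\ln m}{\sqrt m}\right).
\]
Choose \(m\) so that \(x^*\) has error below \(\eta/2\) on the grid with probability at least \(1-\delta/3\).

If \(f\) is proportional, the finitely many heights involved eventually equal \(\Pi(\beta x)\). As \(\beta\to\infty\), \(\Pi(\beta x)/\Pi(\beta y)\to x/y\), which gives the same limit \(x^*\). Choose \(B\) so that the grid event has probability at least \(1-2\delta/3\) with these heights for every \(\beta\ge B\). ∎

An optimal policy might be sensitive to small errors in its input. We remove this difficulty by adding noise.

**Lemma 5.2.** *Let \(C=1+\ln(1/\varepsilon)\), \(\eta=\varepsilon^2/(C+1)\) and \(n\ge C+1\). Suppose that from time \(\varepsilon\) an algorithm can evaluate a nonnegative, nondecreasing estimate \(\hat x\) on minority candidates. Suppose its error on \([0,C+1]\) is at most \(\eta\) with probability at least \(1-\varepsilon\). Then the algorithm can reject the pilot and succeed with probability at least \(M_n-6\varepsilon\).*

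**Proof.** Give each minority candidate the reading \(\hat x+\xi\), with independent \(\xi\) uniform on \([0,\varepsilon]\). Drop those whose reading exceeds \(C\), and invent minority candidates on \((C,n]\). Run the optimal measured policy on these readings and the real majority ranks, replaying the pilot at time \(\varepsilon\). Copy its later selections of real candidates.

First replace \(\hat x\) by \(x\). Condition on an instance in which the estimate is accurate. Each minority candidate with \(x\le C+1\) changes the law of the readings by at most \(\eta/\varepsilon\) in total variation. All others are dropped in both versions. The replacement therefore costs at most \(\varepsilon+(C+1)\eta/\varepsilon=2\varepsilon\).

The readings \(x+\xi\) form a Poisson process of intensity \(p\min(1,y/\varepsilon)\) at \(y\in[0,C]\). This is within \(\varepsilon\) in total variation of the process of intensity \(p\). So the policy catches the best simulated candidate with probability at least \(M_n-\varepsilon\).

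That is a real success unless the real best has \(x>C-1\), or is within \(\varepsilon\) of the second best, or is in the pilot. Each of these events has probability at most \(\varepsilon\). ∎

The *ruler mechanism* is this policy, used with the estimate of Lemma 5.1 for \(\delta=\varepsilon\).

### 5.2 The Cutoff Mechanism

Let \(\hat\pi\) be the minority share of the top \(\lfloor\sqrt n\rfloor\) pilot candidates in the perceived order. Solve \(\hat\pi=p/(p+\hat\beta\bar p)\) for \(\hat\beta\), and clip the solution to \([1,\infty]\).

For \(y\) of order \(\sqrt n\), the numbers of pilot majority and minority candidates perceived above \(y\) are Poisson. Under proportional bias their means are \(\varepsilon\bar py\) and \((1+o(1))\varepsilon py/\beta\), so \(\hat\beta\to\beta\) in probability. Under diverging bias the second mean is \(o(y)\), so \(\hat\beta\to\infty\).

Given \(N\), let \(\zeta\) be the pilot candidate of perceived pilot rank \(\ell=\lceil\varepsilon N/(1-2\varepsilon)\rceil\). The *cutoff mechanism* rejects the pilot. It then runs the optimal policy for \(P_N(\hat\beta)\) on the first \(N\) later arrivals perceived above \(\zeta\).

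**Lemma 5.3.** *For all \(\varepsilon\) and \(B\) there is \(N_0\) such that, for \(N\ge N_0\) and every proportional bias with \(\beta\le2B\), the cutoff mechanism succeeds with probability at least \(P_N(\beta)-5\varepsilon-o(1)\).*

**Proof.** Let \(K\) count the later arrivals above \(\zeta\). Given the pilot, \(K\) is Poisson with mean \((1-\varepsilon)\Lambda\), where \(\varepsilon\Lambda\) converges in law to a sum of \(\ell\) standard exponentials. As \(N\) grows, \(K/N\) concentrates at \((1-\varepsilon)/(1-2\varepsilon)\in(1,1+2\varepsilon)\). Choose \(N_0\) so that, for \(N\ge N_0\), we have \(N\le K\le(1+2\varepsilon)N\) with limiting probability at least \(1-\varepsilon\). Require also that \(\pi^N+(1-\pi)^N\le\varepsilon\) for all \(\beta\le2B\).

Given the pilot and \(K\), these arrivals are independent draws as in Lemma 4.2. The proportional problem has finitely many outcomes, with probabilities continuous in \(\beta\), and \(\hat\beta\to\beta\). So when \(K\ge N\), the best of the first \(N\) is selected with probability \(P_N(\beta)-o(1)\).

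That candidate is the overall best unless one of three events occurs. The best may be in the pilot, which costs \(\varepsilon\). A group may be absent from the \(K\) arrivals, which costs \(\varepsilon+o(1)\). The best of the \(K\) may come after the first \(N\), which costs \(2\varepsilon\). ∎

## 6 Algorithm Selection

### 6.1 One Algorithm for Every Regular Bias

**Theorem 6.1.** *Fix \(k\ge1\) and \(p\in(0,1)\).*

*(a) The limit \(V(\beta)=\lim_NP_N(\beta)\) exists, with \(V(1)=G_k\) and \(\lim_{\beta\to\infty}V(\beta)=V(\infty)\). For every regular bias,*
\[
\lim_n\mathrm{OPT}_n(f)=
\begin{cases}
V(\beta)&\text{if \(f\) is proportional with limit \(\beta\)},\\
V(\infty)&\text{if \(f\) is diverging},\\
V_{\rm sep}&\text{if \(f\) is a ceiling}.
\end{cases}
\]

*(b) For every \(\varepsilon>0\) there is an algorithm \(A\), not depending on \(f\), such that for every regular bias,*
\[
\liminf_nW_n(A,f)\ge\lim_n\mathrm{OPT}_n(f)-\varepsilon.
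\]

**Proof.** For proportional \(f\), Lemma 4.3 and Lemma 5.3 with \(\varepsilon\downarrow0\) give
\[
\limsup_n\mathrm{OPT}_n(f)\le\liminf_NP_N(\beta)\le\limsup_NP_N(\beta)\le\liminf_n\mathrm{OPT}_n(f).
\]
For \(\beta=1\) the labels are independent noise, so \(V(1)=G_k\). Lemmas 4.1, 5.1 and 5.2 give the diverging case, and also the limit as \(\beta\to\infty\). Lemma 4.4 gives the ceiling case.

For (b), choose \(B\) large enough for the ruler mechanism. By Lemma 4.1 we may also require \(V(\beta)\le V(\infty)+\varepsilon\) for \(\beta\ge B\). Choose \(N=N_0\) from Lemma 5.3, and draw \(B'\) uniformly from \([B,2B]\). Reject the pilot and proceed as follows.

1. If \(H(Z_1)>n/\ln n\), follow the optimal separated policy.
2. Otherwise, if \(\hat\beta\le B'\), use the cutoff mechanism.
3. Otherwise, use the ruler mechanism.

Under a ceiling, \(H(Z_1)\) has order \(n\). Under proportional bias it is \(O_P(1)\). Under diverging bias, regular variation gives \(f(u)\le u^{\rho/2}\) for small \(u\), so it is \(O_P(n^{1-\rho/2})\). Also \(B'\ne\beta\) almost surely. Thus, with probability tending to one, the branch is determined by \(f\) and \(B'\). Choosing it from the data changes the success probability by \(o(1)\).

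Branch 1 is used for ceilings and loses at most \(\varepsilon\). Branch 2 is used only when \(\beta\le2B\), and loses at most \(6\varepsilon\) by Lemmas 4.3 and 5.3. Branch 3 is used only when \(f\) is diverging or \(\beta\ge B\), and loses at most \(7\varepsilon\). Replace \(\varepsilon\) by \(\varepsilon/7\). ∎

### 6.2 Analysis of Expected Utility

**Theorem 6.2.** *Let \(k=1\) and \(p\in(0,1)\). Then*
\[
V(\beta)=\frac1e-p\bar p\left(\frac1e-\frac1{e^2}\right)(\beta-1)+o(\beta-1)\quad\text{as }\beta\downarrow1,
\]
*whereas*
\[
V(\infty)\ge\frac{1+p/20}{e}.
\]
*So the limiting optimum is below \(1/e\) for \(\beta\) slightly above \(1\). It is above \(1/e\) for all large \(\beta\) and for every diverging bias.*

**Proof.** The expansion is proved in Appendix B. For the second claim, consider the following rule in the measured problem. Select the first arrival who is either a minority candidate with \(x\le b\), or a majority contender after time \(\tau=e^{-L}\).

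As \(n\to\infty\), the best candidate has density \(e^{-x}\) at \((t,x)\) and is minority with probability \(p\). Given this candidate, the others form Poisson processes on the positions beyond \(x\). No earlier majority candidate triggers the rule with probability \(\min(1,\tau/t)\). Independently, no earlier minority candidate does so with probability \(e^{-pt(b-x)_+}\). The limiting success rate is therefore
\[
w=\int_0^1\!\!\int_0^\infty\min\!\Big(1,\frac\tau t\Big)\big(p\mathbf 1_{x\le b}+\bar p\mathbf 1_{t>\tau}\big)\,e^{-x}e^{-pt(b-x)_+}\,dx\,dt.
\]
Put \(a=e^{-b}\) and \(c=\int_0^b(b-x)e^{-x}dx=b-1+a\). Applying \(e^{-z}\ge1-z\) to the last factor gives
\[
\begin{aligned}
w&\ge p(1-a)\tau(1+L)-p^2c\Big(\tau-\frac{\tau^2}2\Big)+\bar p\tau L-p\bar pc\,\tau(1-\tau)\\
&=\tau\Big[L+p(1-a)-paL-pc+pc\,\tau\Big(1-\frac p2\Big)\Big].
\end{aligned}\tag{1}
\]
Take \(b=4/3\) and \(L=1-p/2\). Then \(a=0.2635\ldots\), \(c=0.5969\ldots\), and \(\tau(1-p/2)=Le^{-L}>0.3\). The bracket is at least
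\[
1-\Big(2a+0.7c-\frac12\Big)p+\frac a2p^2\ge1-0.45p+\frac{p^2}8.
\]
Since \(e\tau=e^{p/2}\ge1+p/2+p^2/8\),
\[
ew\ge1+\frac p{20}+\frac{p^2}{40}+\frac{p^3}{160}+\frac{p^4}{64}.\qquad∎
\]

The table shows limiting success rates for \(k=1\), \(p=1/2\) and Gaussian scores with any fixed positive penalty.

| Information used | Success rate |
|---|---|
| Biased ranks without labels (Proposition 3.2) | 0.184 |
| Ranks within groups only [4] | 0.250 |
| Unbiased ranks | 0.368 |
| Biased ranks with labels, by (1) | at least 0.390 |

The advantage over separating the groups is unbounded as the number of groups grows.

**Corollary 6.3.** *Suppose there are finitely many groups with known shares. One of them, whose identity is unknown, is perceived at its true positions. Each other group has its own unknown diverging bias, and \(p\) is their total share. Then the optimum tends to \(V(\infty)\), and one algorithm comes within any given \(\varepsilon\) of it. For \(k=1\) and \(g\) equal groups with Gaussian scores and distinct penalties, this limit exceeds \(0.58-1/g\).*

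**Proof.** The top pilot candidate belongs to the favored group with probability tending to one. Apply Lemma 5.1 to each other group, using its own share and failure probabilities that sum to \(\varepsilon\). The proof of Lemma 5.2 applies to the union of these groups. So does that of Lemma 4.1, with the observer assigning subgroup labels at random.

For the last claim, run the full-information rule [10] on the measured candidates. It finds their best with limiting probability \(0.5801\ldots\), and the overall best lies outside them with probability \(1/g\). ∎

### 6.3 Multiplying Ranks

Li's examples distort ranks rather than quantiles. Take \(n\) candidates in uniformly random order, each independently minority with probability \(p\). A majority candidate of true rank \(r\) is perceived at \(r\), and a minority candidate at \(jr+\frac12\), for a positive integer \(j\). There is no bias when \(j=1\).

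**Theorem 6.4.** *For every \(k\) and \(p\), there is an algorithm that is not told \(j\) and has the following limiting success rates. For \(j=1\) its rate is \(G_k\). For every \(j\ge10\) its rate is at least*
\[
G_k+p\left(t_k-\frac{32}{j\bar p}\right),
\]
*which exceeds \(G_k\) when \(j>32/(\bar pt_k)\). For \(k=1\), this bound can be improved to \(e^{p-1}-32p/(j\bar p)\).*

**Proof.** The algorithm attaches sorted uniform times to the arrivals. Among the top \(\lfloor\sqrt n\rfloor\) arrivals before time \(1/\ln n\), the minority share converges to \(p/(p+j\bar p)\) by the law of large numbers. This identifies \(j\) with probability tending to one. If \(j<10\), use the Gilbert–Mosteller rule.

For \(j\ge10\), Appendix C gives an online test that flags minority candidates. Except with probability \(32p/(j\bar p)+o(1)\), it flags the best candidate if he is minority, and flags nobody else. Run the Gilbert–Mosteller rule on the majority alone, and also select any flagged candidate while a selection remains. It suffices to analyze a perfect test.

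Let \(\alpha(t)\) be the limiting probability that the majority rule would accept a contender at time \(t\). Then \(G_k=\int_0^1\alpha(t)\,dt\), and this is the success rate when the best is majority. When the best is minority, we succeed if a selection remains at his uniform arrival time. That has probability \(1\) for \(t<t_k\), where \(\alpha(t)=0\), and at least \(\alpha(t)\) afterwards. The rate in this case is at least \(G_k+t_k\).

For \(k=1\), use instead the majority threshold \(\tau=e^{p-1}\). A perfect test then gives \(\tau\ln(1/\tau)+p\tau=e^{p-1}\). ∎

### 6.4 The Need for Regularity

The ruler mechanism learns the bias from good candidates and extrapolates to the best ones. Without an assumption that supports this step, an uninformed algorithm can lose the entire benefit.

**Theorem 6.5.** *For every \(k\), \(p\) and algorithm \(A\), there are a bias with \(f(u)\to0\) and \(f(u)/u\to\infty\) as \(u\downarrow0\), and pool sizes \(n_i\to\infty\), such that*
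\[
\mathrm{OPT}_{n_i}(f)\to V(\infty)\qquad\text{and}\qquad\limsup_iW_{n_i}(A,f)\le V_{\rm sep}.
\]

The proof is in Appendix D. For \(k=1\) the gap is positive, because \(V_{\rm sep}\le1/e<V(\infty)\).

## 7 Conclusion

### 7.1 Discussion

The harm done by a bias depends on its shape and on how it is handled. Diverging and ceiling biases cost a group-blind algorithm the same amount. For a group-aware algorithm with one selection, a ceiling is the worst case, while a diverging bias is better than none.

Under the rule of Theorem 6.2, the gain goes to the demoted group. Its success rate given a majority best is at most \(\tau L\le1/e\), so its rate given a minority best is at least \(1.05/e\). For any group-blind algorithm under diverging bias, the latter rate tends to zero.

These results do not make a biased evaluator desirable. They require equal true quality across groups, a consistent bias, and permission to use labels. The convergence is also not uniform in \(f\). For Gaussian scores the magnification \(f_n(1)\) grows only like \(\exp((\delta+o(1))\sqrt{2\ln n})\), so small penalties need very large pools.

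### 7.2 Further Exploration

We have characterized \(V(\beta)\) and \(V(\infty)\) as values of reference problems, without closed forms. We do not know whether \(V(\beta)\) crosses \(1/e\) only once for \(\beta>1\) when \(k=1\). Nor have we determined the pairs \((k,p)\) with \(k\ge2\) for which \(V(\infty)>G_k\). Noisy biases and other utility functions are natural next cases.

## Appendix

### A. Ceilings

The first lemma rests on the lack of memory that also underlies Samuels's result for an unknown uniform distribution [13].

**Lemma A.1.** *Extend the minority process to all \(x\ge0\). An observer who sees only the times of its contenders after \(\varepsilon\) can construct online a copy with the following properties.*

- *The copy is Poisson with intensity \(p\) and independent of the majority.*
- *It has the same contender times after \(\varepsilon\), and the same smallest position, as the original.*
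- *She knows the offset \(x-R_0\) of each of its points on arrival, where \(R_0\) is the best position in the copy's pilot.*

**Proof.** Consider a Poisson process with best pilot position \(R_0\). Let its later contenders have times \(s_1<\dots<s_r\) and positions \(R_1>\dots>R_r\). Put \(s_0=\varepsilon\), \(s_{r+1}=1\) and \(d_i=R_{i-1}-R_i\). The joint density is
\[
\varepsilon p^{r+1}\exp\Big(-p\varepsilon R_0-p\sum_{i=0}^rR_i(s_{i+1}-s_i)\Big)
=\varepsilon p^{r+1}e^{-pR_r}\prod_{i=1}^re^{-ps_id_i}.
\]
Given the times, \(R_r,d_1,\dots,d_r\) are therefore independent exponentials with rates \(p,ps_1,\dots,ps_r\). The time of the pilot's best point is uniform. The remaining points lie beyond the current record, which we take to be \(R_0\) throughout the pilot. Their distances from it form an independent Poisson process.

The observer draws a fresh \(d_i\) at each contender, and draws the remaining data afresh. This determines all offsets online. Give the copy the real value of \(R_r\), which she need not know. ∎

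Whenever a simulated algorithm selects a contender of the copy after \(\varepsilon\), the observer selects the real contender arriving at that time.

**Proof of Lemma 4.4.** Only the upper bound needs proof. Let \(\theta=f(0)\) and \(n_0=n\theta/2\). Extend \(f\) to the left of \(0\) along its tangent. Choose \(d>0\) so that \(f'\) is positive and Lipschitz on \([-2d,2d]\) and \(f(-2d)>\theta/2\).

Take a separated observer with pool size \(n_0\). Except with probability \(e^{-\varepsilon pn_0}\), she sees the contender times needed for Lemma A.1. She builds the copy and places a point of offset \(\xi\le n\) at perceived position \(f_n(\xi)\), discarding larger offsets. All offsets exceed \(-dn\) with probability tending to one. She also invents majority candidates on \((n_0,n]\). All these candidates are perceived below her real majority candidates, so she can compute every rank. She feeds the ranks to the optimal policy for \(f\) and \(n\).

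Condition on the real majority, on \(h=R_0\), and on the points of the copy with \(\xi\le0\). Let \(\psi\) equal \(\xi+h\) on \([-dn,dn]\), equal the identity outside \([-2dn,2dn]\), and be linear in between. Let \(\Psi=f_n\circ\psi\circ f_n^{-1}\) on \(f_n([-2dn,2dn])\), and let \(\Psi\) be the identity elsewhere. For large \(n\), both maps are increasing with derivative \(1+O(h/n)\).

Apply \(\psi\) to the minority offsets and \(\Psi\) to the majority positions. No perceived rank changes, and the real majority stays fixed. The conditioned minority points move to their true positions in the copy. The other minority points become a Poisson process on \((h,n]\), and the invented majority becomes one on \((n_0,n]\). Their intensities are \(p(1+O(h/n))\) and \(\bar p(1+O(h/n))\). In a genuine instance with the same conditioning, they are \(p\) and \(\bar p\).

Poisson processes of intensities \(\lambda,\mu\) have Hellinger affinity \(\exp(-\frac12\int(\sqrt\lambda-\sqrt\mu)^2)\). Their total variation distance is thus at most \((\int(\sqrt\lambda-\sqrt\mu)^2)^{1/2}\). Here this is \(O(h/\sqrt n)\), and the law of \(h\) does not depend on \(n\).

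The best candidate of the genuine instance corresponds to the real best, unless he arrives in the pilot or an event of probability \(o(1)\) occurs. Hence \(S_{n_0}\ge\mathrm{OPT}_n(f)-\varepsilon-o(1)\). Let \(n\to\infty\) and then \(\varepsilon\downarrow0\). ∎

### B. Slight Proportional Bias

Let \(k=1\) and \(\eta=1-1/\beta\). Choose \(N=N(\beta)\), tending to infinity as \(\beta\downarrow1\), so that \(P_N(\beta)\) and \(P_N(1)\) are within \(\eta^2\) of \(V(\beta)\) and \(1/e\).

In the proportional problem, let \(J\) be the overall perceived rank of the best minority candidate, and let \(s\) be that of the selected candidate. For \(J\ge2\), the ratio of the first perceived position to the \(J\)-th is the minimum of \(J-1\) independent uniforms. So, given all labels and ranks, the true best has perceived rank \(J\) with probability \(\eta^{J-1}\), and otherwise has rank 1. Every policy therefore succeeds with probability
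\[
\Pr(s=1)-\eta\,\pi(1-\pi)\big[\Pr(s=1\mid J=2)-\Pr(s=2\mid J=2)\big]+O(\eta^2).\tag{2}
\]

The classical optimal rule ignores labels. It selects rank 1 with probability \(1/e+O(\eta^2)\), and rank 2 with limiting probability
\[
\int_{1/e}^1\frac{1-t}{et}\,dt=e^{-2}.
\]
This gives the lower half of the expansion.

For the upper half, take an optimal policy. Labels are independent of perceived ranks, so \(\Pr(s=1)\le1/e+\eta^2\). By (2) and the lower half, \(\Pr(s=1)\to1/e\). We show that the bracket in (2) again tends to \(e^{-1}-e^{-2}\).

The classical continuation value converges uniformly to \(v(t)\), which is \(1/e\) for \(t\le1/e\) and \(t\ln(1/t)\) afterwards. By the Bellman equation, \(P_N(1)-\Pr(s=1)\) is the expected sum of the losses from the policy's departures from the classical rule. Accepting a candidate who is not best so far loses \(v(t)+o(1)\). A departure at a best-so-far candidate loses \(|t-v(t)|+o(1)\).

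Fix \(\delta>0\). Before time \(1-\delta\), these losses are bounded away from zero, except at best-so-far candidates within \(\delta\) of time \(1/e\). Such a candidate appears with probability \(O(\delta)\). So the policy departs before time \(1-\delta\) with probability \(O(\delta)+o(1)\). One of the top two candidates arrives after that time with probability \(O(\delta)\).

Since \(\delta\) is arbitrary, the events \(\{s=1\}\) and \(\{s=2\}\) agree with those of the classical rule up to probability \(o(1)\). This survives conditioning on \(J=2\), whose probability tends to \(p\bar p>0\). Substitution in (2) completes the proof. ∎

### C. The Test for Multiplied Ranks

Let \(j\ge10\). For a minority arrival at time \(t\), put \(\lambda=j\bar pt\), and let \(D\) count the earlier majority candidates perceived above him. Flag him if \(\lambda\ge4\) and \(D\le1.4\lambda\).

If his true rank is \(r\), then \(D\) is binomial with parameters \(\min(jr,n)-1\) and \(\bar pt\). A binomial variable of mean \(\mu\) satisfies \(\mathbb Ez^D\le e^{\mu(z-1)}\). For \(r=1\), taking \(z=1.4\) gives
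\[
\Pr(D>1.4\lambda)\le e^{(0.4-1.4\ln1.4)\lambda}\le e^{-0.07\lambda}.
\]
For \(2\le r\le n/j\), the mean is at least \((r-0.1)\lambda\). Taking \(z=3/4\) gives
\[
\Pr(D\le1.4\lambda)\le e^{-(r-0.1)\lambda/4+1.4\lambda\ln(4/3)}\le e^{-0.07\lambda-(r-2)\lambda/4}.
\]
For \(\lambda\ge4\), these bounds sum over \(r\ge2\) to at most \(1.59e^{-0.07\lambda}\). Ranks above \(n/j\) contribute at most \(n\Pr(\mathrm{Bin}(n-1,4/j)\le1.4j)=o(1)\).

Each rank is minority with probability \(p\), and \(dt=d\lambda/(j\bar p)\). The probability of a missed or false flag is therefore at most
\[
\frac p{j\bar p}\left(4+2.59\int_4^\infty e^{-0.07\lambda}\,d\lambda\right)+o(1)\le\frac{32p}{j\bar p}+o(1).\qquad∎
\]

### D. An Irregular Bias

**Proof of Theorem 6.5.** We define \(f\) in stages, starting from \(u_2=1\) and \(f(1)=1\). At stage \(i\ge2\), it is already defined on \([u_i,1]\). Choose an integer \(n=n_i\) with \(nu_i\ge i^5\). For \(h\in[0,i]\), extend \(f\) provisionally by
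\[
f^h_n(x)=
\begin{cases}
i^2(x+h)&\text{if }0\le x\le3i-h,\\
nf(u_i)&\text{if }3i-h<x<nu_i.
\end{cases}
\]
This is a bias. We claim that, for \(h\) uniform on \([0,i]\),
\[
\mathbb E_hW_n(A,f^h)\le S_i+o(1)\qquad(i\to\infty).\tag{3}
\]

A separated observer with pool size \(i\) applies Lemma A.1 with \(\varepsilon=i^{-1/2}\). She sees the required contender times except with probability \(e^{-p\sqrt i}\). She draws \(h'\) uniformly from \([0,i]\) and computes \(z=x-R_0+h'\) for each point of the copy. She keeps the points with \(z\le3i\) and places them at \(i^2z\). She invents majority candidates on \((i,n]\) and minority candidates on \((3i,n]\), where \(f^h_n\) does not depend on \(h\). She ranks her real majority above everyone else and runs \(A\).

This simulation differs from a genuine instance in three ways.

1. The shift is \(h'-R_0\) instead of \(h\). Given the copy, these can be coupled to agree except with probability \(R_0/i\), whose mean is \(1/(p\sqrt i)\).
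2. Minority candidates in \((3i-h,3i]\) are missing. They would lie on the flat part of \(f_n^h\), where the law of the observations depends only on the number of candidates. That number is Poisson with mean of order at least \(i^5\). Changing the mean by at most \(i\) costs \(o(1)\) in total variation.
3. A real majority candidate may be wrongly ranked above a minority candidate. This requires \(i^2(x+h)\le i\), which has probability at most \(1/i\).

With probability \(1-o(1)\), the best simulated candidate is the real best and arrives after the pilot. This proves (3).

Choose \(h_i\) with \(W_n(A,f^{h_i})\) at most the average in (3). Put \(u_{i+1}=1/(in_i)\), and let \(f=f^{h_i}\) on \([u_{i+1},u_i)\). Finally, set \(f(0)=0\). Later stages affect pool \(n_i\) only through minority candidates with \(x<1/i\), so they change success probabilities by at most \(1/i\). Thus \(\limsup_iW_{n_i}(A,f)\le V_{\rm sep}\).

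On the sloped part of stage \(i\), we have \(f(u)\le3i^3/n_i\) and \(f(u)/u\ge i^2\). Both bounds persist on the flat part of stage \(i+1\). So \(f(u)\to0\) and \(f(u)/u\to\infty\), and Lemma 4.1 gives \(\limsup_i\mathrm{OPT}_{n_i}(f)\le V(\infty)\).

For the matching lower bound, fix \(\varepsilon\). An algorithm that knows \(h_i\) can use
\[
\hat x=\max\Big(0,\frac{H(x)}{\varepsilon\bar pi^2}-h_i\Big).
\]
For fixed \(x>0\) and large \(i\), the second argument has mean \(x\) and variance \(O(1/i)\). The estimate is monotone, so it converges uniformly on bounded intervals in probability. Lemma 5.2 gives \(\liminf_i\mathrm{OPT}_{n_i}(f)\ge V(\infty)-6\varepsilon\), and \(\varepsilon\) is arbitrary. ∎
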